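# Policy Iteration Can Take $2^{\Omega(N)}$ Iterations on Simple Stochastic Games with $N$ Vertices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Melekopoglou and Condon showed that two greedy versions of policy iteration, the difference algorithm (Dantzig's rule) and the improvement algorithm, can make $2^{\Omega(\sqrt N)}$ switches on a simple stochastic game with $N$ vertices. We raise both bounds to $2^{\Omega(N)}$, which is optimal up to the constant in the exponent. We prove the same worst-case bound for the largest increase rule and for Howard's algorithm, which switches all switchable vertices at once. Our games have a single player, and their only source of chance is the fair coin. To our knowledge, no earlier lower bound for these four algorithms exceeds $2^{O(\sqrt N)}$ when $N$ counts all the vertices of the game.

## 1. Introduction

Policy iteration solves a stochastic game by making local improvements to a strategy until none is left. Many of its versions can be forced to run through an $n$-bit counter. For the greedy versions, the known counters use exponentially large rewards or exponentially small probabilities in the individual bits, and they occupy $\Omega(n^2)$ space. They leave open whether these algorithms are subexponential in the size of their input. We show that they are not, by building $n$-bit counters from $O(n)$ binary choices and fair coins.

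### 1.1. Simple Stochastic Games with One Player

We use the one-player case of Condon's **simple stochastic games** [2]. A game is a directed graph with **max** vertices, **average** vertices, and two sinks $\mathbf 0$ and $\mathbf 1$. Every vertex other than a sink has two children. A **strategy** chooses one child of each max vertex. A token follows the strategy at max vertices and tosses a fair coin at average vertices. The **value** $V(x)$ is the probability that a token placed on $x$ reaches $\mathbf 1$.

All games in this paper are **halting**: under every strategy, every vertex has a path to a sink, so the token stops with probability 1. Exchanging the sinks then replaces $V$ by $1-V$. Our results therefore hold equally for games with min and average vertices, the convention of [12]. The start vertex plays no role.

### 1.2. Previous Work

Melekopoglou and Condon [12] studied four select procedures. For the simple and topological procedures, which choose among switchable vertices without comparing their values, their counterexamples have linear size. For the difference and improvement procedures, each bit needs its own chains of average vertices, typically of length $\Theta(n)$. The resulting bounds are $2^{\Omega(\sqrt N)}$.

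Later work allows rewards and probabilities written in binary. Fearnley and Savani [5] proved that predicting Dantzig's rule is PSPACE-complete. Disser and Mosis [3] gave one family on which Bland's rule, Dantzig's rule, the largest increase rule and all their combinations make $\Omega(2^n)$ switches. It has $O(n)$ vertices, but its numbers take $\Omega(n^2)$ bits.

For Howard's algorithm [9], counters were built by Friedmann [7] for two-player games and by Fearnley [4] for Markov decision processes. Hollanders, Delvenne and Jungers [8] treated the discounted case. Recently Zhong and Ye [14] obtained $2^{\Omega(n)}$ iterations on deterministic processes with $n$ states, at most two actions per state and encoding length $O(n^2)$. With rewards of logarithmic length, their bound is $\exp(\Omega(n^{1/4}))$. As far as we know, none of these constructions gives more than $2^{O(\sqrt N)}$ iterations when written as a simple stochastic game with $N$ vertices.

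The gap matters because square-root exponents also occur in upper bounds. Ludwig's randomized algorithm [11] takes expected time $2^{O(\sqrt N)}$, so the earlier bounds did not separate it from the greedy algorithms on these games. Mukherjee and Kalyanakrishnan [13] proved that Howard's algorithm makes $\exp(O(\sqrt N\log^{3/2}N))$ iterations on deterministic discounted processes with $N$ states, two actions per state and integer rewards of logarithmic length, whatever the discount factor. Corollary 4.5 shows that fair coins rule out any such bound.

### 1.3. The Policy Iteration Algorithms

A max vertex $v$ is **switchable** if its unchosen child has a larger value than its chosen child. Its **difference** $D(v)$ is the absolute difference between the values of its children. Switching any nonempty set of switchable vertices lowers no value and raises at least one, so no strategy is visited twice. Each of the following algorithms stops when no vertex is switchable.

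- The **difference algorithm** switches a switchable vertex of largest difference.
- The **improvement algorithm** switches a switchable vertex whose own value will increase most.
- The **largest increase algorithm** switches a switchable vertex that gives the largest increase in the sum of the values of the max vertices.
- **Howard's algorithm** switches all switchable vertices.

In [12] the choice is first restricted to a lowest component, in a topological order, that has a switchable vertex. In each game of Sections 2 and 3, all max vertices lie in one strongly connected component. Our bounds for the single-switch algorithms thus hold with or without this restriction.

**Theorem 1.1.** *For every $n\ge1$ there are a halting game with $O(n)$ vertices in total and an initial strategy from which each of the four algorithms makes at least $2^n-1$ iterations, however ties are broken. Consequently, the worst-case number of iterations of each algorithm on halting one-player games with $N$ vertices is $2^{\Theta(N)}$.*

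The upper bound is the number of strategies. For the lower bound we build three games, in Sections 2, 3 and 4, and take their disjoint union. A switch in one part changes no value in another. The iterations that affect a given part therefore form a run of the same algorithm on that part, and the theorem follows from Lemmas 2.5, 3.5 and 4.4.

The chains in [12] return the token to the vertex that they slow down, so different bits cannot share them. Our chains return the token to one of at most two **hubs**, and all bits share them. The work lies in keeping the bits in order with so few hubs.

We write $\langle x,y\rangle$ for an average vertex and $\max(x,y)$ for a max vertex with first child $x$ and second child $y$. Given a hub $h$, the **relative value** of $x$ is $U(x)=V(x)-V(h)$. We use two gadgets.

**Ladders.** For a vertex $y$, put $[y]_1=y$ and $[y]_{\varepsilon/2}=\langle h,[y]_\varepsilon\rangle$. From $[y]_\varepsilon$ the token leaves the ladder at $y$ with probability $\varepsilon$, and otherwise at $h$. Hence
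$$U([y]_\varepsilon)=\varepsilon U(y),\qquad U([\mathbf 0]_\varepsilon)=-\varepsilon V(h),\qquad U([\mathbf 1]_\varepsilon)=\varepsilon(1-V(h)).$$
One ladder of $L$ vertices supplies every power of two $\varepsilon\in[2^{-L},1]$.

**Mixtures.** Let $\varepsilon_1,\dots,\varepsilon_m\in[2^{-L},1/2]$ be powers of two with sum at most 1. A mixture sends the token to a given vertex $x_i$ with probability $\varepsilon_i$, and to a **default** vertex otherwise. It needs fewer than $m+L$ average vertices. To build it, write the default probability as a sum of at most $L$ powers of two, and repeatedly join the two smallest terms of the whole list, which are equal, under an average vertex (compare Knuth and Yao [10]).

Each of our games consists of $n$ levels of constant size and a constant number of ladders and mixtures of size $O(n)$.

## 2. Difference Policy Iteration Algorithm

The game has two sides, each holding a copy of a binary counter. Turning on a bit has almost the same difference in every level, but high bits are visited far more often than low bits. Turning on a high bit therefore moves its side far ahead. The low bits of the other side then give up their gains in order to follow it, and this resets them.

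Put
$$\phi=256^{-(n+1)},\qquad \rho=\phi^2,\qquad p_k=2^{k-2}\,256^{-k},\qquad \xi_k=2^{-k}\rho .$$
Side $s\in\{0,1\}$ has a hub $h_s$, to which its ladders and relative values refer. In each level $k=1,\dots,n$, it has a **gate**
$$g_k=\max\big([\mathbf 1]_{4\rho},\ [h_{1-s}]_{p_k}\big)$$
and one or two **cells**, each of the form
$$\max\big(\langle[\mathbf 1]_{4\rho},[\mathbf 1]_{2\rho\xi_k}\rangle,\ \langle h_s,\langle h_s,g_k\rangle\rangle\big).$$
In level $k$, side 0 has two cells of **weight** $256^k$, and side 1 has one cell of weight $2\cdot256^k$.

The hub $h_s$ is a mixture whose default is $h_s$ itself. It moves to each cell of its side with probability $\phi$ times the weight of the cell, and to $\mathbf 0$ with probability $\phi/4$. The hub $h_1$ also moves to $[\mathbf 1]_\rho$ with probability $\phi$.

Under any strategy every vertex reaches a hub or a sink, and the hubs reach $\mathbf 0$. So the game is halting. In the underlying graph, every max vertex reaches both hubs and is reached from both.

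A gate is **closed** if it chooses its first child, and **open** otherwise. A cell is **on** if it chooses its first child. A cell that is not on is **idle** if its gate is closed, and **coupled** if its gate is open. A level is **balanced** if both its gates are closed and its three cells are all on or all idle. The table shows the carry into level $k$ that we will establish.

| Stage | Cells on in level $k$ (side 0, side 1) | Lower cells of side 0 | Lower cells of side 1 |
|---|---|---|---|
| 0 | 0, 0 | on | on |
| 1 | 1, 0 | on | coupled |
| 2 | 1, 1 | coupled | idle |
| 3 | 2, 1 | idle | idle |

We first express all differences in terms of the strategy. Lemmas 2.2–2.4 then identify the switches that make up a carry.

**Definition 2.1.** Let $\omega_s=1-V(h_s)$ and $E_s=(V(h_{1-s})-V(h_s))/(4\rho)$. Side $s$ is **behind** if $E_s>0$. Summing over the cells of side $s$, with $w$ the weight and $k$ the level of the cell, put
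$$R_s=s+\sum_{\text{on}}(2+\xi_k)w+\sum_{\text{idle}}w,\qquad K_s=\sum_{\text{coupled}}p_kw .$$
Finally, let $I=R_0-R_1$, $K=K_0+K_1$ and $S_k=p_k|E_1|$.

Note that $S_k=128S_{k+1}$. A balanced level contributes nothing to $I$ or $K$. If all cells of one side in level $k$ are coupled, they contribute $2^{k-1}$ to $K$.

In the rest of this section, relative values and differences are measured in units of $\rho$. In level $k$ of side $s$, the children have the following relative values.

| Vertex | First child | Second child |
|---|---|---|
| gate | $4\omega_s$ | $4p_kE_s$ |
| cell with closed gate | $(2+\xi_k)\omega_s$ | $\omega_s$ |
| cell with open gate | $(2+\xi_k)\omega_s$ | $p_kE_s$ |

**Lemma 2.1.** *Under every strategy, $\omega_0,\omega_1\in[0.99,1]$ and $E_1=\theta I/(1+K)$ for some $\theta\in[0.99,1]$.*

**Proof:** The equation for the value of $h_s$ is
$$\frac{V(h_s)}{4\rho}=R_s\omega_s+K_sE_s .$$
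We have $R_s\le1/\phi$, and $E_s\le0$ for a hub of largest value. So both hub values are at most $4\rho/\phi=4\phi\le2^{-14}$. Subtracting the two equations, and using $E_0=-E_1$ and $\omega_0-\omega_1=-4\rho E_1$, gives
$$E_1(1+K+4\rho R_1)=I\omega_0 .$$
The claim follows because $4\rho R_1\le4\phi$. □

**Lemma 2.2.** *Suppose that $|I|\ge1+K$ and that side $s$ is behind and has an idle cell. Suppose also that*

- *every open gate is on side $s$, has only coupled cells, and lies in a level $j$ with $S_j\ge3$;*
- *every closed gate of side $s$ lies in a level $j$ with $S_j\le0.6$.*

*Then the algorithm turns on an idle cell of side $s$, in the lowest level where side $s$ has one.*

**Proof:** By the table, the switchable vertices are exactly the idle cells. An idle cell in level $j$ of side $r$ has difference $(1+\xi_j)\omega_r$. By Lemma 2.1,
$$\omega_s-\omega_{1-s}=4\rho E_s\ge3\rho>\xi_j$$
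for every $j$. Hence every idle cell of side $s$ is preferred to every idle cell of the other side. Finally, $\xi_j$ decreases with $j$. □

**Lemma 2.3.** *Suppose that the levels above $k$ are balanced, both gates of level $k$ are closed, and exactly one cell of side 0 in level $k$ is on. Let $s=1$ if the cell of side 1 in level $k$ is idle, and $s=0$ otherwise.*

*Then the algorithm makes switches below level $k$, switching no cell of side $1-s$, until all cells of side $s$ below level $k$ are coupled and all gates of side $1-s$ are closed. It then turns on the idle cell of side $s$ in level $k$.*

**Proof:** Level $k$ contributes $(1+\xi_k)256^k$ to $I$ if $s=1$, and the negative of this if $s=0$. Whatever the choices below level $k$,
$$\big|\,I-(2s-1)256^k\big|\le 1+\xi_k256^k+2(2+\rho)\sum_{1\le j<k}256^j\le0.02\cdot256^k ,$$
and $1+K<2^k$. So, as long as levels $k,\dots,n$ are unchanged, side $s$ is behind and $S_k\ge0.99\cdot0.98/4>0.24$. In particular $S_j>30$ for $j<k$.

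Call the following switches in levels $j<k$ **urgent**:

- opening a gate of side $s$;
- turning off a cell of side $s$ whose gate is open;
- closing a gate of side $1-s$.

Each of these is improving, with difference at least $S_j-3\ge128S_k-3$. Every vertex in levels $k,\dots,n$, and every cell with a closed gate, has difference at most $4(S_k+1)<128S_k-3$. The only other switchable vertices are coupled cells of side $1-s$. Such a cell in level $j$ has difference at most $S_j+3$, whereas closing its gate has difference greater than $4S_j$.

The algorithm therefore makes urgent switches as long as there are any. No urgent switch undoes another, so it reaches the stated situation. There $1+K=2^{k-1}\le|I|$ and $S_k\le1.02/2<0.6$. Lemma 2.2 gives the last assertion. □

**Lemma 2.4.** *Let $j\ge1$. Suppose that the levels above $j$ are balanced, and that in levels $1,\dots,j$ the cells of side 0 are coupled and those of side 1 are idle. Then the algorithm closes the gate of side 0 in level $j$.*

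**Proof:** Here $I=-1-2\sum_{i=1}^j256^i$ and $1+K=2^j$. So side 0 is behind and $0.49\le S_j\le0.51$. The stated gate is switchable, with difference $4(\omega_0-S_j)\ge1.92$. Its two cells have difference at most $1.52$, and every idle cell has difference at most $1.01$. No other vertex is switchable, because $S_i>3$ for $i<j$, $S_i<0.6$ for $i>j$, and $E_1<0$. □

These lemmas combine to give the lower bound.

**Lemma 2.5.** *Started with all cells idle, the difference algorithm makes at least $2^n-1$ switches.*

**Proof:** For $0\le m<2^n$, let $C_m$ be the strategy in which all levels are balanced and the cells of level $k$ are on exactly when the $k$-th lowest bit of $m$ is 1. We show that the algorithm goes from $C_m$ to $C_{m+1}$ when $m<2^n-1$. Let $k$ be the lowest level with idle cells.

At $C_m$ we have $I=-1$, $K=0$ and $S_1\le1/512$. By Lemma 2.2, a cell of side 0 in level $k$ is turned on. Lemma 2.3 with $s=1$ couples the lower cells of side 1 and turns on its cell in level $k$. Lemma 2.3 with $s=0$ then makes the lower cells of side 1 idle, couples those of side 0, and turns on the last cell of level $k$. Finally, Lemma 2.4 applies for $j=k-1,\dots,1$ in turn and leads to $C_{m+1}$. □

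## 3. Improvement Policy Iteration Algorithm

This section treats the improvement and largest increase algorithms together. From [12] we take the underlying counter and the idea of hiding an option behind a preparatory switch. We replace the private chains by a single hub, which visits the levels with geometrically decreasing probabilities. The token returns to the hub so often that these probabilities determine the order of the improvements.

Put $q=256^{-n}$ and $W_k=2^{k-n-2}q$. The vertex $t=\langle\mathbf 1,\langle\mathbf 0,\mathbf 1\rangle\rangle$ has value $3/4$. Let $y_n^0=[t]_q$ and $y_n^1=[\mathbf 1]_q$. For $k=n,\dots,1$ and $i\in\{0,1\}$, define
$$x_k=\max(w_k^0,w_k^1),\qquad w_k^i=\max(y_k^i,z_k),\qquad z_k=\langle x_k,[\mathbf 0]_{W_k}\rangle,$$
and, if $k>1$,
$$y_{k-1}^0=x_k,\qquad y_{k-1}^1=\langle y_k^0,y_k^1\rangle .$$
The max vertices of level $k$ are $x_k,w_k^0,w_k^1$. The hub $h$ is a mixture that moves to each max vertex of level $k$ with probability $256^{-k}$, and whose default is $x_1$.

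Each $z_k$ reaches $\mathbf 0$ through average vertices, so descending induction on $k$ shows that the game is halting. In the underlying graph, every max vertex reaches $h$ and is reached from $h$.

**Definition 3.1.** The child of $x_k$ that it chooses is **active**, and the other is the **spare** of level $k$. The **option** of $w_k^i$ is $y_k^i$. The vertex $w_k^i$ is **shown** if it chooses its option, and **hidden** otherwise. As in [12], a strategy is **stable** if all active vertices are shown.

The next two lemmas determine the switchable vertices. Lemma 3.3 then compares their improvements.

**Lemma 3.1.** *Under a stable strategy, $V(y_k^1)-V(y_k^0)=\pm W_k$. The sign depends only on the choices of $x_{k+1},\dots,x_n$, and is reversed when one of them changes. Moreover, $V(x_1)$ lies between $V(y_k^0)$ and $V(y_k^1)$, and $|V(x_1)-V(x_k)|\le W_k/2$.*

**Proof:** For $k=n$ the difference is $q/4=W_n$. If $x_k$ chooses $w_k^i$, then $V(x_k)=V(y_k^i)$, and for $k>1$,
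$$V(y_{k-1}^1)-V(y_{k-1}^0)=\frac{(-1)^i}{2}\big(V(y_k^1)-V(y_k^0)\big).$$
The options of level $k-1$ thus span the half of the interval of level $k$ that has $V(x_k)$ as an endpoint. These intervals are nested, and $V(x_1)$ belongs to the last one. □

**Lemma 3.2.** *Under a stable strategy, $\eta_k=V(x_k)-V(z_k)$ satisfies $0<\eta_k<7W_k/8$.*

**Proof:** Let $v$ be a max vertex of level $k$. If it is not hidden, Lemma 3.1 gives $|U(v)-U(x_1)|\le W_k$. If it is hidden, then $U(v)=(U(x_k)-W_kV(h))/2$, so $|U(v)-U(x_1)/2|\le W_k$. Since $U(h)=0$ is the weighted mean of these relative values,
$$\frac{|U(x_1)|}{2}\le3\sum_k256^{-k}W_k\le\frac{3W_1}{254}.$$
Hence $|U(x_1)|<W_1/32$ and $|U(x_k)|<17W_k/32$. Also $U(x_1)\ge U(y_n^0)=q(3/4-V(h))$, so $V(h)\ge3/4-1/128$. The claim now follows from $2\eta_k=U(x_k)+W_kV(h)$. □

Under a stable strategy, each level is therefore in one of four states.

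| State | Option of the spare, compared with the active option | Spare | Switchable vertex | Difference |
|---|---|---|---|---|
| 1 | better | hidden | the spare | $W_k+\eta_k$ |
| 2 | better | shown | $x_k$ | $W_k$ |
| 3 | worse | shown | the spare | $W_k-\eta_k$ |
| 4 | worse | hidden | none | |

Every switch preserves stability and moves its level to the next state. Switching a spare changes the state of no other level. Switching $x_k$ preserves the states of the higher levels, and sends every lower level that is in state 4 to state 1.

**Lemma 3.3.** *Let $v$ be a switchable vertex of level $k$ under a stable strategy, and put $M_k=256^{-k}W_k/q$. Switching $v$ raises the value of every max vertex by at least $M_k/16$. If $v$ is a spare, it raises each of these values by at most $6M_k$.*

**Proof:** Let $V'$ be the values after the switch. The function $V'-V$ vanishes at the sinks and satisfies the linear equations of the new strategy, except for an additional term $D(v)$ at $v$. Thus
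$$V'(x)-V(x)=D(v)\,G(x),$$
where $G(x)$ is the expected number of visits to $v$, starting from $x$, under the new strategy.

The new strategy is stable, so all its cycles pass through $h$. A **trip** is a walk from $h$ until the next arrival at $h$ or at a sink. A trip visits $v$ at most once, say with probability $\pi$. We have $\pi\ge256^{-k}\ge q$. If $v$ is a spare, it can be entered only from the hub's mixture, so $\pi=256^{-k}$.

Every trip enters a ladder at some $y_n^i$ or $[\mathbf 0]_{W_j}$. It then ends in a sink with probability $q$ or $W_j\le q$, respectively. With probability at least $1/2$ the mixture leads directly to $x_1$, and then the trip reaches some $y_n^i$. So the probability $e$ that a trip ends in a sink lies in $[q/2,q]$, and $G(h)=\pi/e$.

From any max vertex $x$, the token reaches $h$ with probability at least $1/2$, and it visits $v$ at most once before reaching $h$ or a sink. Therefore
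$$\frac{\pi}{2q}\le G(x)\le1+\frac{2\pi}{q}\le\frac{3\pi}{q}.$$
It remains to use $W_k/8\le D(v)\le2W_k$. □

**Lemma 3.4.** *Suppose that the strategy is stable, levels $1,\dots,k$ are in state 1, and no higher level is in state 2. Then the next $3(2^k-1)$ switches of either algorithm are made in levels $1,\dots,k$ and bring all of them to state 4.*

**Proof:** We have $M_j/16=8M_{j+1}>6M_{j+1}$. By Lemma 3.3, both algorithms switch in the lowest level that is not in state 4, provided that no higher level is in state 2.

We use induction on $k$, the case $k=0$ being empty. By the induction hypothesis, $3(2^{k-1}-1)$ switches bring the levels below $k$ to state 4. The next two switches take level $k$ to state 2 and then to state 3. The second of them returns the lower levels to state 1. The hypothesis applies again, after which one switch takes level $k$ to state 4. The total is $6(2^{k-1}-1)+3=3(2^k-1)$. □

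**Lemma 3.5.** *Let every $x_k$ initially choose $w_k^0$, with $w_k^0$ shown and $w_k^1$ hidden. Then the improvement and largest increase algorithms each make $3(2^n-1)$ switches.*

**Proof:** The recurrence in the proof of Lemma 3.1 gives $V(y_k^1)>V(y_k^0)$ for all $k$. All levels are thus in state 1, and Lemma 3.4 applies with $k=n$. □

## 4. Howard's Policy Iteration Algorithm

Howard's algorithm makes every available switch, however small its difference. To delay a bit, we repeatedly offer the vertices in front of it an edge that is attractive for one iteration only. This kind of distraction is due to Friedmann [7] and Fearnley [4]. We use two copies of the counter of [12] that advance in turn. Alternating copies also appear in [6] and [14]. In our game, the difference between the two hub values oscillates, and this one signal distracts the **locks** of all the levels. Each lock has constant size.

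Put
$$\delta=2^{-3n-8},\qquad q=2^{-n-8},\qquad \sigma_k=2^{k-n}q\delta\quad(0\le k\le n).$$
The locks use the thresholds
$$\alpha_k=2^{k-1}+\tfrac32\quad(k\ge1),\qquad \beta_1=\tfrac12,\qquad \beta_k=2^{k-1}+\tfrac12\quad(k\ge2).$$
Let $t^1=\mathbf 1$. Let $t^0$ be a mixture that moves to $\mathbf 0$ with probability $2^n\delta$ and has default $\mathbf 1$.

Side $s\in\{0,1\}$ has a hub $h_s$, to which its ladders and relative values refer. We omit the index $s$ from its other vertices. For $1\le k\le n$, let $a_k$ be a mixture with default $h_s$ that moves with probability $1/8$ to each of the following vertices:

- the other hub $h_{1-s}$;
- the vertex $[\mathbf 0]_\delta$, if $s=1$;
- the vertex $[\mathbf 0]_{8\sigma_ke}$, for each of the at most three powers of two $e$ in the binary expansion of $\alpha_k$.

Thus
$$U(a_k)=\frac{V(h_{1-s})-V(h_s)}8-\Big(\frac{s\delta}8+\sigma_k\alpha_k\Big)V(h_s).\tag{1}$$
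Define $b_k$ in the same way from $\beta_k$.

Let $f=[\mathbf 0]_{\delta/64}$ and $y_n^i=[t^i]_q$. For $k=n,\dots,1$ and $i\in\{0,1\}$, the lock $(k,i)$ consists of
$$u_k^i=\max\big(h_s,\langle y_k^i,a_k\rangle\big),\qquad v_k^i=\max(y_k^i,b_k),\qquad w_k^i=\max\big(\langle u_k^i,v_k^i\rangle,f\big).$$
The counter is completed by
$$x_k=\max(w_k^0,w_k^1),\qquad y_{k-1}^0=x_k,\qquad y_{k-1}^1=\langle h_s,\langle y_k^0,y_k^1\rangle\rangle,\qquad h_s=\max(y_0^0,y_0^1).$$

The vertices $y_n^i$, $b_k$ and $f$ reach a sink through average vertices. By descending induction, $v_k^i$, $w_k^i$, $x_k$ and $y_{k-1}^i$ reach a sink under every strategy. So do the hubs, and hence all vertices. The game is therefore halting.

We will write down the strategies of the run explicitly, compute their values, and check that each leads to the next.

**Definition 4.1.** For integers $0\le m<2^n$ and $0\le k\le n$, let $Y_k^0(m)$ and $Y_k^1(m)$ be the two multiples of $2^k$ adjacent to $m+\frac12$, indexed so that $Y_k^i(m)/2^k\equiv i\pmod2$. For $k\ge1$, let $i_k(m)$ be the index of the nearer one. The lock $(k,i)$ is **high** at $m$ if $Y_k^i(m)-m>\alpha_k$, **low** at $m$ if $Y_k^i(m)-m<-\beta_k$, and **free** at $m$ otherwise.

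For fixed $m$, these numbers satisfy
$$Y_n^i=i\,2^n,\qquad Y_{k-1}^0=Y_k^{i_k},\qquad Y_{k-1}^1=\frac{Y_k^0+Y_k^1}2,\qquad\{Y_0^0,Y_0^1\}=\{m,m+1\}.\tag{2}$$

**Lemma 4.1.** *Let $1\le k\le n$.*

*(a) The lock $(k,i_k(m))$ is free at $m$.*

*(b) Let $m\le2^n-2$, $i=i_k(m+1)$ and $j=1-i$. Then $(k,i)$ is free at $m$. If $(k,j)$ is also free at $m$, then $Y_k^j<Y_k^i$ both at $m$ and at $m+1$.*

**Proof:** Let $e=m\bmod 2^k$. The lower multiple is the nearer one exactly when $e\le2^{k-1}-1$. The lock of the upper multiple is free exactly when $e\ge2^{k-1}-1$. The lock of the lower multiple is free exactly when $e<\beta_k$. Since $2^{k-1}-1<\beta_k<2^k-1$, part (a) follows.

For (b) there are three cases.

- If $e<2^{k-1}-1$, the multiples are the same at $m+1$, and $i$ indexes the lower one. Only its lock is free at $m$.
- If $2^{k-1}-1\le e<2^k-1$, the multiples are again the same, and $i$ indexes the upper one. Its lock is free at $m$, and $Y_k^j<Y_k^i$.
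- If $e=2^k-1$, then $i$ indexes the multiple $m+1$, which is the upper one at $m$. Only its lock is free at $m$. □

**Definition 4.2.** The **positions** $P_m$ ($1\le m<2^n$) and $Q_m$ ($0\le m<2^n$) of a side are given by the table. In both, every $x_k$ chooses $w_k^{i_k(m)}$, and the hub chooses $y_0^{F\bmod2}$, where $F$ is the **count** of the position.

| | $P_m$ | $Q_m$ |
|---|---|---|
| count $F$ | $m$ | $m+1$ |
| $u_k^i$ chooses its second child | never | iff $(k,i)$ is high at $m$ |
| $v_k^i$ chooses its second child | never | iff $(k,i)$ is low at $m$ |
| $w_k^i$ chooses its second child | iff $(k,i)$ is not free at $m-1$ | never |

If the two sides are in positions with counts $F_0$ and $F_1$, the **clock** of side $s$ is $c_s=F_{1-s}-F_s-s$.

**Lemma 4.2.** *Suppose that each side is in one of these positions, side $s$ being in $P_m$ or $Q_m$. Then on side $s$,*
$$V(h_s)=1-\delta(2^n-F_s),\qquad U(y_k^i)=\sigma_k\big(Y_k^i(m)-F_s\big).$$
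*Moreover, for each $k\ge1$ there are $\varepsilon,\varepsilon'\in[0,1/8]$ with*
$$U(a_k)=\frac{c_s\delta}8-\sigma_k(\alpha_k-\varepsilon),\qquad U(b_k)=\frac{c_s\delta}8-\sigma_k(\beta_k-\varepsilon').$$

**Proof:** Define the real number $F^*$ by $V(h_s)=1-\delta(2^n-F^*)$. Then $U(y_n^i)=\sigma_n(Y_n^i-F^*)$. By Lemma 4.1, the three max vertices of the lock chosen by $x_k$ all choose their first children. Hence
$$U(y_{k-1}^0)=\tfrac12U(y_k^{i_k}),\qquad U(y_{k-1}^1)=\tfrac14\big(U(y_k^0)+U(y_k^1)\big).$$
By (2) and descending induction, $U(y_k^i)=\sigma_k(Y_k^i-F^*)$ for all $k$. The choice of the hub now gives $0=U(h_s)=\sigma_0(F_s-F^*)$, so $F^*=F_s$.

The same argument applies to the other side. Substituting both hub values in (1) gives
$$U(a_k)=\frac{c_s\delta}8-\sigma_k\alpha_k+\Big(\frac{s\delta}8+\sigma_k\alpha_k\Big)\big(1-V(h_s)\big).$$
Since $\sigma_k\alpha_k\le\delta/128$, the last term lies between $0$ and $(\delta/4)2^n\delta=\sigma_0/4\le\sigma_k/8$. The calculation for $b_k$ is the same. □

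In particular, in these positions,
$$|U(y_k^i)|\le\sigma_n2^n=\frac{\delta}{256},\qquad-\frac{\delta}{64}\le U(f)\le-\frac{\delta}{128}.\tag{3}$$

**Lemma 4.3.** *Suppose that each side is in one of the positions of Definition 4.2. One iteration of Howard's algorithm has the following effect.*

*(a) A side in $P_m$ with clock $0$ moves to $Q_m$.*

*(b) A side in $Q_m$ with clock $-1$, where $m\le2^n-2$, moves to $P_{m+1}$.*

*In both cases, the two children of every max vertex of that side have different values before the iteration.*

**Proof:** We find the strictly better child of each max vertex, using Lemma 4.2.

(a) The hub's chosen child has relative value $0$, and its other child has relative value $\sigma_0$. So the hub switches.

Write $d=Y_k^i(m)-m$. The second child of $u_k^i$ exceeds the first by $\sigma_k(d-\alpha_k+\varepsilon)/2$. The second child of $v_k^i$ exceeds the first by $\sigma_k(-d-\beta_k+\varepsilon')$. Since $d$ is an integer and the thresholds are odd multiples of $1/2$, neither quantity is zero. The first is positive exactly when the lock is high at $m$, and the second exactly when it is low at $m$.

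The first child of $w_k^i$ has relative value $U(y_k^i)/2$, which exceeds $U(f)$ by (3). So every $w_k^i$ takes its first child.

Finally, let $i=i_k(m)$ and $j=1-i$. We have $U(w_k^i)=U(y_k^i)/2$. If $(k,j)$ is not free at $m-1$, then $U(w_k^j)=U(f)$, which is smaller. Otherwise $U(w_k^j)=U(y_k^j)/2$, which is smaller by Lemma 4.1(b). So $x_k$ keeps its choice, and the new position is $Q_m$.

(b) The hub's unchosen child has relative value $-\sigma_0$. So the hub keeps its choice, as $P_{m+1}$ requires.

Both $U(a_k)$ and $U(b_k)$ are at most $-\delta/8$. By (3), every $u_k^i$ and $v_k^i$ takes its first child.

Before the iteration, $U(w_k^i)=U(\langle u_k^i,v_k^i\rangle)$ equals
$$\tfrac12U(y_k^i),\qquad\tfrac34U(y_k^i)+\tfrac14U(a_k),\qquad\text{or}\qquad\tfrac12U(b_k),$$
according as the lock is free, high or low at $m$. By (3), the first of these exceeds $U(f)$, and the other two are less than $-\delta/64\le U(f)$. So $w_k^i$ moves to $f$ exactly when its lock is not free at $m$.

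The same formulas show that $x_k$ prefers a free lock to one that is not free, and of two free locks prefers the one with the larger $Y_k^i(m)$. By Lemma 4.1(b), it takes $w_k^{i_k(m+1)}$. The new position is $P_{m+1}$. □

We now obtain the lower bound for Howard's algorithm, which completes the proof of Theorem 1.1.

**Lemma 4.4.** *Started with side 0 in $P_1$ and side 1 in $Q_0$, Howard's algorithm makes at least $2^{n+1}-3$ iterations.*

**Proof:** In the pair of positions $(P_m,Q_{m-1})$ the clocks are $(0,-1)$. In the pair $(Q_m,P_m)$ they are $(-1,0)$. By Lemma 4.3, the run begins
$$(P_1,Q_0)\to(Q_1,P_1)\to(P_2,Q_1)\to\cdots\to(Q_{2^n-1},P_{2^n-1}).$$
This sequence has $2(2^n-1)-1$ steps. □

Because no comparison along this run is a tie, the bound survives discounting.

**Corollary 4.5.** *There are Markov decision processes with $N$ states, at most two actions per state, transition probabilities in $\{0,\frac12,1\}$ and rewards in $\{0,1\}$ on which Howard's algorithm, from a suitable initial policy, makes $2^{\Omega(N)}$ iterations for every discount factor $\gamma\in[1-16^{-N},1)$.*

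**Proof:** Take the $N$ vertices of the game of this section as states, and make the sinks absorbing. Pay reward 1 at each step spent in $\mathbf 1$, and 0 elsewhere.

Fix a strategy and a state $x$, and let $T$ be the time needed to reach a sink from $x$. From any state, a sink is reached within $N$ steps with probability at least $2^{-N}$. So $\mathbb E[T]\le N2^N$. The discounted value of $x$, multiplied by $1-\gamma$, is the expectation of $\gamma^T$ times the indicator that the token ends in $\mathbf 1$. This is at most $V(x)$, and it falls short of $V(x)$ by at most $(1-\gamma)\mathbb E[T]<4^{-N}$.

The values $V$ solve a nonsingular integer system in which each row has absolute sum at most 4. By Cramer's rule, unequal values differ by at least $4^{-N}$. Discounting therefore preserves every strict comparison, and with it the run of Lemma 4.4. □

For $\gamma=1-16^{-N}$ these instances have encoding length $L=O(N\log N)$, so the bound is $2^{\Omega(L/\log L)}$. The bound of [14], which needs no random transitions, is $2^{\Omega(\sqrt L)}$.

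## 5. Conclusion and Open Problems

On halting one-player simple stochastic games with $N$ vertices, the difference, improvement, largest increase and Howard algorithms each make $2^{\Theta(N)}$ iterations in the worst case. Together with the linear-size examples of [12] for the simple and topological algorithms, this determines the order of the exponent for all four algorithms analyzed there. The lower bounds also apply to games with two players, of which ours are a special case.

On a game with $r$ average vertices, strategy improvement makes at most $N\cdot2^{O(r)}$ iterations [1]. Theorem 1.1 shows that, for the algorithms considered here, this cannot be replaced by $N^{O(1)}2^{o(r)}$.

We have made no attempt to optimize constants, and the bases of our exponentials in $N$ are close to 1. What are the true bases? Our proof also uses different parts of the game for different algorithms. It does not cover randomized select procedures, or procedures that alternate between rules as in [3]. Is there a game of linear size that is hard for every combination of the four rules?

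Finally, the games of Sections 2 and 4 become acyclic when the two hubs are deleted. How many iterations can the difference algorithm and Howard's algorithm make when a single vertex meets every cycle?
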